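# Stationary linear distributed algorithms with memory: superpolynomial settling time or overshoot on random well-conditioned systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Every nonsingular system $G\mathbf x=\mathbf b$ can be solved by a stationary linear distributed iteration in which each processor has one scalar status and one storage variable. We ask whether this can be done with settling time and overshoot polynomial in the dimension $n$ and the condition number $\kappa$. The answer is no, however much storage is allowed. For each fixed $\kappa>1$ and all large $n$, we give dense random matrices of condition number at most $\kappa$ on which, with high probability, every such iteration with real weights has settling time or overshoot at least $\exp(c_\kappa n^{1/6})$. A memoryless iteration of period two settles on the same matrices within 20 steps. A similar lower bound holds for Gaussian matrices. In contrast, one storage variable gives polynomial settling time and overshoot whenever $\kappa\le 1+cn^{-3}$, and the bound $(2n\kappa)^{Cn^2}$ in general.

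KEY WORDS: distributed algorithms; decentralized control; performance limitations; transient growth; random matrices

## 1. INTRODUCTION AND PROBLEM FORMULATION

Memory is a classical means of accelerating stationary iterations for linear equations [1]. In a distributed setting it also determines which equations can be solved at all. The memoryless design of Fisher and Fuller [2] needs a nested sequence of nonzero principal minors. Roy, Wan, Saberi and Xue [3] removed this hypothesis by giving each processor one storage variable. Their general design separates time scales and comes with no performance estimate. They left the costs of memory, and the benefits of more memory, for future study.

Here we ask whether the method can be made efficient. If $G$ is well conditioned, if the designer knows $G$ exactly, and if storage is unlimited, is there always an iteration that settles quickly without first amplifying errors enormously?

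We consider the system

$$G\mathbf x=\mathbf b, \tag{1}$$

with $G\in\mathbb R^{n\times n}$ nonsingular. Processor $i$ holds a scalar **status** $x_i[k]$ and a **storage vector** $\mathbf z_i[k]$ of any finite dimension. It knows $b_i$, observes the statistic $y_i[k]=(G\mathbf x[k])_i$, and performs the update

$$\begin{aligned}x_i[k+1]&=x_i[k]+q_iy_i[k]+\mathbf r_i^T\mathbf z_i[k]+s_ib_i,\\ \mathbf z_i[k+1]&=T_i\mathbf z_i[k]+\mathbf v_iy_i[k].\end{aligned} \tag{2}$$

The weights are real and constant in time, and may depend on $G$ in any way. Scalar storage gives the iteration of [3]. We say that (2) **solves** (1) if $\mathbf x[k]\to G^{-1}\mathbf b$ from every initial state. With the weights collected into block diagonal matrices, the full state matrix is

$$A=\begin{bmatrix}I+QG&R\\VG&T\end{bmatrix}.$$

The spectral radius of $A$ cannot settle our question. For irreducible $G$, it can be made zero with enough storage, by the theorem of Corfmat and Morse [4]. We therefore study the transient.

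Let $E[k]$ be the upper left $n\times n$ block of $A^k$. If the statuses are disturbed by $\mathbf e$, through a wrong initial guess or a rounding error, then the disturbance $k$ steps later is $E[k]\mathbf e$. Using the spectral norm, we define the **overshoot** and the **settling time** by

$$B=\sup_k\|E[k]\|,\qquad \tau=\min\{k_0:\ \|E[k]\|\le 1/10\text{ for all }k\ge k_0\}.$$

Both are finite and at least 1 for an iteration that solves (1). Neither depends on the coordinates used for storage. We write $\kappa(G)=\|G\|\,\|G^{-1}\|$.

Our main result concerns a random symmetric orthogonal matrix perturbed by Gaussian noise of size $\delta$, where $n^{-1/16}\le\delta\le1/10$ and $n$ is large. With high probability, the condition number is at most $1+9\delta$, and yet every iteration (2) that solves (1) obeys

$$\log^2(nB\tau)\,\log(nB)\ \ge\ c\,\delta^4\sqrt n. \tag{3}$$

We also give a polynomial design for every orthogonal matrix. Thus the worst case is polynomial at $\kappa=1$ and superpolynomial at every fixed $\kappa>1$.

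We close the formulation by relating this result to earlier lower bounds. For stationary $p$-step methods with diagonal scaling on positive definite problems, Arjevani, Shalev-Shwartz and Shamir [5] obtained iteration bounds of order $\kappa^{1/p}$. Dereziński, Epperly and Meyer [6] showed that transpose-free algorithms need order $n$ matrix–vector products even for perfectly conditioned systems; see also [7]. Their bound concerns an unknown matrix, and cannot exceed $n$ because $n$ products reveal the matrix. In control, polynomial limitations of local feedback are known for lattices [8], and exponential disturbance growth is known for vehicle strings with identical controllers [9]. Inequality (3) allows different controllers at all processors, of any order and gain, tuned to the given matrix. We know of no earlier superpolynomial lower bound for (2).

## 2. RESULTS: LIMITS ON PERFORMANCE AND DESIGNS WITH ONE STORAGE VARIABLE

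After some preliminaries, we prove the lower bound for Gaussian matrices and then for nearly orthogonal ones. We then give the two designs.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. "Large $n$" means that $n$ exceeds an absolute constant, unless a dependence is stated. The matrix $\Gamma$ is $n\times n$ with independent real $N(0,1/n)$ entries.

### 2.1. Preliminaries

We quote three standard facts.

**(F1)** If $f$ is a real $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb E e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\ell^2/2}$ for all real $\lambda$ [10].

**(F2)** If $f$ is a real function on $SO(n)$, $n\ge3$, that is $\ell$-Lipschitz in the Frobenius norm, then $\mathbb P(|f-\mathbb Ef|\ge u)\le 2e^{-cnu^2/\ell^2}$ under Haar measure [11].

**(F3)** $\mathbb P(\|\Gamma\|>3)\le e^{-n/2}$ [12], and $\mathbb P(\|\Gamma^{-1}\|>u)\le 2.35\,n/u$ [13].

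A **pair** $(D,N)$ consists of complex diagonal matrices whose diagonal entries satisfy $(d_i,\nu_i)\ne(0,0)$ for each $i$. For $0\le r<1$, let $\Delta_r$ be the complex disc $|\zeta-r|\le(1-r)/2$. Our first lemma represents an iteration as a curve of pairs running from zero gain to high gain.

**Lemma 1**
Suppose (2) solves (1). There are pairs $(D(\zeta),N(\zeta))$, polynomial in $\zeta$ with real coefficients, such that $N(0)=0$ and $M=D+NG$ is invertible for $|\zeta|<1$. Moreover:

(i) $\|M^{-1}N\|\le4B\|G^{-1}\|$ on every $\Delta_r$;

(ii) at $r_0=1-1/(10B\tau)$, the matrix $N$ is invertible and $\|N^{-1}D\|\le\|G\|/4$.

*Proof*
The function $S(\zeta)=(1-\zeta)\sum_kE[k]\zeta^k$ is analytic in the unit disc. For small $\zeta$, a Schur complement in $I-\zeta A$ gives $S=(I+FG)^{-1}$, where

$$F=-\frac{\zeta}{1-\zeta}\left(Q+\zeta R(I-\zeta T)^{-1}V\right).$$

This matrix is diagonal and rational, and $F(0)=0$. Write $F=D^{-1}N$ with each entry in lowest terms. The identities

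$$MS=D,\qquad M(I-S)G^{-1}=N$$

hold near zero, and hence throughout the disc. Since $[D\ \ N]$ has rank $n$, the matrix $M$ is invertible.

On $\Delta_r$ we have $\|S\|\le B|1-\zeta|/(1-|\zeta|)\le3B$, which gives (i). Also $\|S(r_0)\|\le(1-r_0)B\tau+1/10=1/5$. Thus $N(r_0)$ is invertible, and $N^{-1}D=G(I-S)^{-1}S$ gives (ii). □

For a pair $(D,N)$, a real matrix $H$ and numbers $x,\theta>0$, define

$$\begin{aligned}\phi(x;H)&=\log\det\left[(D+NH)(D+NH)^*+xNN^*\right],\\ \Psi_\theta(H)&=\max_{1/n\le v\le1}\left[\phi(\theta v;H)-nv\right].\end{aligned} \tag{4}$$

Let $\mathcal I=\{i:\nu_i\neq0\}$ and $X=N_{\mathcal I}^{-1}D_{\mathcal I}+H_{\mathcal I}$, where the subscript denotes a principal submatrix. The determinant in (4) is the Gram determinant of the rows of $[D+NH\ \ \sqrt xN]$. The rows outside $\mathcal I$ are multiples of coordinate vectors. Eliminating with them shows that $\phi(x;H)-\log\det(XX^*+xI)$ does not depend on $x$. Hence, in terms of the singular values $\sigma_j$ of $X$,

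$$f(v):=\frac{d}{dv}\phi(\theta v;H)=\sum_{j=1}^{|\mathcal I|}\frac1{\sigma_j^2/\theta+v}. \tag{5}$$

In particular, the maximizer $v_*$ in (4) is unique. Furthermore, if $0<v\le1$ and $f(v)\ge n$, then $v_*\ge v$.

**Lemma 2**
(i) For $1/n\le v\le1$, we have $\Psi_\theta(H)-[\phi(\theta v;H)-nv]\ge n(v-v_*)^2/4$.

(ii) If $M=D+NH$ is invertible and $\theta\|M^{-1}N\|^2\le1$, then $\big|\Psi_\theta(H)-2\log|\det M|\big|\le1$.

*Proof*
(i) If $\mathcal I$ is empty, then $v_*=1/n$ and the claim is immediate. Otherwise, (5) and the Cauchy–Schwarz inequality give $(n/f)'\ge1$.

If $v>v_*$, then $f(v_*)\le n$, so $f(u)\le n/(1+u-v_*)$ on $[v_*,v]$. If $v<v_*$, then $f(v_*)\ge n$, and the reverse inequality holds on $[v,v_*]$. In both cases, with $w=v-v_*\in(-1,1)$,

$$\int_{v_*}^v(n-f(u))\,du\ \ge\ n\,(w-\log(1+w))\ \ge\ nw^2/4.$$

(ii) The difference $\phi(\theta v;H)-2\log|\det M|$ equals $\log\det\big(I+\theta v\,M^{-1}N(M^{-1}N)^*\big)$, which lies in $[0,nv]$. This gives the upper bound, and $v=1/n$ gives the lower bound. □

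### 2.2. A lower bound for Gaussian matrices

The argument has two steps. First, we show that Gaussian noise pins the potential (4) to a deterministic function, simultaneously for all pairs. The designer therefore cannot change it much by tuning the weights to $G$. Second, convergence makes $\log|\det M(\zeta)|$ harmonic, and we show that this forces the maximizer $v_*$ to move slowly along the curve of Lemma 1.

**Lemma 3**
Let $G=G_0+\delta\Gamma$, where $G_0$ is a fixed real matrix, $\|G_0\|\le1$ and $1/n\le\delta\le1$. Put $\theta_L=\delta^2/(2^L-1)$. For large $n$, with probability at least $1-2e^{-n/2}$, we have $\|\Gamma\|\le3$ and

$$\left|\Psi_{\theta_L}(G)-\Psi_{\delta^2+\theta_L}(G_0)\right|\le CL\sqrt n \tag{6}$$

for all pairs $(D,N)$ and all integers $L\ge\log_2n$.

*Proof*
*A smoothed determinant.* For a complex $n\times n$ matrix $X$, let

$$Z_\theta(X)=\mathbb E|\det(X+\sqrt\theta\,\Gamma)|^2,\qquad p(v)=\det(XX^*+\theta vI)=\sum_{j=0}^n c_jv^j.$$

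By the Cauchy–Binet formula, $c_j$ is $\theta^j$ times the sum of the squared moduli of the minors of $X$ of order $n-j$. Distinct minors of $\Gamma$ are orthogonal in $L^2$, and those of order $j$ have second moment $j!/n^j$. Expanding $\det(X+\sqrt\theta\,\Gamma)$ in minors therefore gives

$$Z_\theta(X)=\sum_jc_j\frac{j!}{n^j}=\int_0^\infty p(v)\,ne^{-nv}\,dv. \tag{7}$$

Let $K=(XX^*+\theta vI)^{-1}$. The derivative of $\log p(v)$ with respect to $X$, in a direction $Y$ with $\|Y\|_F=1$, is $2\operatorname{Re}\operatorname{tr}(X^*KY)$. Its square is at most $4\operatorname{tr}K=4p'(v)/(\theta p(v))$. By Cauchy–Schwarz and then integration by parts,

$$|\partial_YZ_\theta|^2\le Z_\theta\cdot\frac4\theta\int_0^\infty p'(v)\,ne^{-nv}\,dv\le\frac{4n}\theta Z_\theta^2.$$

Thus $\log Z_\theta$ is $2\sqrt{n/\theta}$-Lipschitz.

*Concentration.* For fixed $X$, the variable

$$\xi=\log Z_\theta(X+\sqrt\theta\,\Gamma)-\log Z_{2\theta}(X)$$

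is a 2-Lipschitz function of the standard Gaussian matrix $\sqrt n\,\Gamma$, and $\mathbb Ee^\xi=1$. Jensen's inequality and (F1) give $-2\le\mathbb E\xi\le0$. Hence $\mathbb Ee^{\pm\sqrt n\,\xi}\le e^{2n+2\sqrt n}\le e^{4n}$.

Write $\delta\Gamma=\sum_{l=0}^{L-1}\sqrt{2^l\theta_L}\,\Gamma_l$ with independent copies $\Gamma_l$ of $\Gamma$. Add these terms to $X$ in decreasing order of $l$, and apply the last estimate conditionally at each step. Since $2^L\theta_L=\delta^2+\theta_L$, the increments telescope to

$$\Xi=\log Z_{\theta_L}(X+\delta\Gamma)-\log Z_{\delta^2+\theta_L}(X).$$

So $\mathbb Ee^{\pm\sqrt n\,\Xi}\le e^{4Ln}$, and

$$\mathbb P\big(|\Xi|\ge uL\sqrt n\big)\le2e^{(4-u)Ln}. \tag{8}$$

*Passing to $\Psi$.* Let $m=\max_{1/n\le v\le1}p(v)e^{-nv}$. Since $p$ is increasing, (7) gives $Z_\theta\ge m$. Conversely, $c_0\le p(1/n)\le em$, and for $1\le j\le n$,

$$c_j\,j!/n^j\le e\sqrt j\,c_j(j/n)^je^{-j}\le e\sqrt n\,m.$$

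Thus $0\le\log Z_\theta-\log m\le C\log n$. If $N$ is invertible and $X=N^{-1}D+H$, then $\Psi_\theta(H)=2\log|\det N|+\log m$. For such a pair, the left side of (6) is therefore at most $|\Xi|+C\log n$, with $\Xi$ evaluated at $X=N^{-1}D+G_0$.

*Uniformity.* Rescaling $(d_i,\nu_i)$ changes both terms of (6) equally, so assume $|d_i|^2+|\nu_i|^2=1$. When $\|\Gamma\|\le3$, the values of $\phi$ that occur in (6) have $\|H\|\le4$ and $2^{-4L}\le x\le2$. For $Y=[D+NH\ \ \sqrt xN]$, the matrix

$$Y\begin{bmatrix}I&0\\-H/\sqrt x&I/\sqrt x\end{bmatrix}=[D\ \ N]$$

has orthonormal rows. So all $n$ singular values of $Y$ are at least $\sqrt x/7$.

Moving each $(d_i,\nu_i)$ by at most $\epsilon=2^{-4L}$ changes $Y$ by at most $7\epsilon$. Each singular value then has relative change at most $49/n^2$, so $\phi$ and $\Psi$ change by at most 1.

Choose an $\epsilon$-net of the unit sphere of $\mathbb C^2$ with at most $(C/\epsilon)^3$ points, all having $\nu\ne0$. It produces at most $e^{C_1Ln}$ pairs, with $C_1$ absolute. Apply (8) with $u=C_1+5$ to each of them. The total failure probability, summed over $L$ and including (F3), is at most $2e^{-n/2}$. □

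*Remark*
Integral formulas such as (7) are familiar in random matrix theory [14]. The maximum in (4) is a finite form of the known potential of a circular perturbation [15]; see [16] for related deterministic equivalents. Decreasing the smoothing as noise is added is a discrete version of the method of characteristics [17]. What we need from these ideas is uniformity over all pairs, with an error only logarithmic in $1/\theta_L$.

**Lemma 4**
Suppose the conclusion of Lemma 3 holds, $\|G^{-1}\|\le n^3$, and (2) solves (1). There is $\theta\in[\delta^2,2\delta^2]$ with the following property. If $v(\zeta)$ is the maximizer in $\Psi_\theta(G_0)$ for the pair $(D(\zeta),N(\zeta))$ of Lemma 1, then

$$\sqrt n\;v(r)^2\le C\log^2(nB\tau)\log(nB)\qquad(0\le r\le r_0).$$

*Proof*
Let $L$ be the least integer with $2^L-1\ge16B^2n^6$, so that $L\le C\log(nB)$. Put $\theta=\delta^2+\theta_L$, and write $\Psi(\zeta)$ for $\Psi_\theta(G_0)$ along the curve. The function $h(\zeta)=2\log|\det M(\zeta)|$ is harmonic in the unit disc. Lemmas 1(i), 2(ii) and 3 give

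$$|\Psi(\zeta)-h(\zeta)|\le t:=CL\sqrt n\quad\text{on every }\Delta_r.$$

Fix $r$, and consider the function of $\zeta$ obtained by freezing the maximizer:

$$g(\zeta)=\phi(\theta v(r);G_0)-nv(r).$$

By Cauchy–Binet, $g$ is the logarithm of a sum of squared moduli of polynomials in $\zeta$. Hence it is subharmonic. Its area average over $\Delta_r$ is at least $g(r)=\Psi(r)\ge h(r)-t$. The average of $\Psi$ over $\Delta_r$ is at most $h(r)+t$. The maximizer $v(\zeta)$ is unique, hence continuous, and Lemma 2(i) yields

$$\operatorname*{average}_{\zeta\in\Delta_r}\ (v(\zeta)-v(r))^2\le 8t/n. \tag{9}$$

Now let $r\le r'\le r+(1-r)/4$. The disc with center $r'$ and radius $(1-r)/4$ lies in both $\Delta_r$ and $\Delta_{r'}$, and has at least a quarter of the area of each. Applying (9) at $r$ and at $r'$, and the triangle inequality in $L^2$ of this disc, gives

$$|v(r')-v(r)|\le12\sqrt{t/n}.$$

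Each such step can multiply $1-r$ by $3/4$. So every point of $[0,r_0]$ is reached from 0 in at most $C\log(nB\tau)$ steps. Since $N(0)=0$, we have $v(0)=1/n$. Hence $v(r)\le C\log(nB\tau)\sqrt{t/n}$, and squaring proves the lemma. □

**Theorem 1**
Let $n$ be large and $G=\Gamma$. With probability at least $1-3n^{-2}$, every iteration (2) that solves (1) satisfies

$$\log^2(nB\tau)\log(nB)\ge c\sqrt n.$$

*Proof*
Take $G_0=0$ and $\delta=1$. By Lemma 3 and (F3), Lemma 4 applies with the stated probability. At $r_0$, Lemma 1(ii) shows that $X=N^{-1}D$ has norm at most $3/4$. Since $\theta\ge1$, equation (5) gives $f(7/16)\ge n$. Thus $v(r_0)\ge7/16$, and Lemma 4 gives the result. □

Subharmonic functions have long been used to derive limits on feedback performance, notably by Boyd and Desoer [18]. Those limits typically come from unstable poles or nonminimum-phase zeros of the plant. Here the plant is a bank of integrators, which a centralized controller brings to the solution in one step. The obstruction comes from the diagonal structure of the controller.

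### 2.3. A lower bound for nearly orthogonal matrices

The condition number of a Gaussian matrix grows with $n$. We now show that the obstruction persists when the condition number is arbitrarily close to 1.

Let $O=U\Sigma_0U^T$, where $U$ is Haar distributed on $SO(n)$ and $\Sigma_0$ is a fixed diagonal sign matrix with $|\operatorname{tr}\Sigma_0|\le1$. For a real pair and $0<\eta\le1$, put

$$M_\eta=D+N(O-\mathrm i\eta I),\qquad K=M_\eta^{-1}N,\qquad\gamma=\tfrac1n\operatorname{tr}K,\qquad\alpha=\tfrac1n\operatorname{tr}(OK).$$

The matrix $X=N_{\mathcal I}^{-1}D_{\mathcal I}+O_{\mathcal I}$ is real symmetric. Hence $M_\eta$ is invertible, and $K$ is $(X-\mathrm i\eta I)^{-1}$ padded with zeros. In particular, $K^T=K$ and $\|K\|\le1/\eta$.

The next lemma will imply that every real curve from zero gain to high gain meets a point where $X$ has many small eigenvalues. Its proof uses the standard Schwinger–Dyson method, as in [19].

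**Lemma 5**
Let $n$ be large and $n^{-1/8}/4\le\eta\le1$. With probability at least $1-e^{-n}$, the quantity $\Lambda=\alpha^2-\alpha-\gamma^2$ satisfies $|\Lambda|\le3/16$ for all real pairs.

*Proof*
Fix a pair. For skew-symmetric $\Omega$, the flow $O\mapsto e^{t\Omega}Oe^{-t\Omega}$ preserves the law of $O$. Along it, $\dot O=\Omega O-O\Omega$ and $\dot K=-K\dot OK$. So the derivative of $\operatorname{tr}(\Omega OK)$, which is

$$\operatorname{tr}(\Omega\Omega OK)-\operatorname{tr}(\Omega O\Omega K)-\operatorname{tr}(\Omega OK\Omega OK)+\operatorname{tr}(\Omega OKO\Omega K),$$

has mean zero. Sum over $\Omega=\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T$ with $i<j$. Using $\sum_\Omega\Omega Y\Omega=Y^T-(\operatorname{tr}Y)I$ and $O^2=I$, we obtain

$$\mathbb E\left[n^2\Lambda+\operatorname{tr}O\operatorname{tr}K-\operatorname{tr}(K^2)+\operatorname{tr}(OKOK)\right]=0.$$

Therefore $|\mathbb E\Lambda|\le3/(n\eta^2)$, which tends to zero.

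As a function of $U$, the matrix $K$ is $2/\eta^2$-Lipschitz in the Frobenius norm. Also $|\alpha|,|\gamma|\le1/\eta$ and $|\operatorname{tr}Y|\le\sqrt n\|Y\|_F$. Thus $\Lambda$ is $C/(\eta^3\sqrt n)$-Lipschitz. Applying (F2) to its real and imaginary parts gives

$$\mathbb P(|\Lambda|>1/8)\le4e^{-cn^2\eta^6}\le4e^{-cn^{5/4}}.$$

To cover all real pairs, normalize $D^2+N^2=I$, which leaves $K$ unchanged. Then $M_\eta^{-1}=(I-K(O-\mathrm i\eta I))D+KN$ has norm at most $4/\eta$. Moving each $(d_i,\nu_i)$ by at most $1/n$ therefore changes $K$ by at most $C/(n\eta^2)$, and changes $\Lambda$ by at most $C/(n\eta^3)\le1/16$. A union bound over a net of $(7n)^n$ pairs finishes the proof. □

We can now prove the main result.

**Theorem 2**
Let $n$ be large and $n^{-1/16}\le\delta\le1/10$. Let $G=O+\delta\Gamma$, with $O$ and $\Gamma$ independent. With probability at least $1-3e^{-n/2}$:

(i) $\|G\|\le1+3\delta$, $\ \kappa(G)\le1+9\delta$ and $\|I-G^2\|\le7\delta$;

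(ii) every iteration (2) that solves (1) satisfies (3), and in particular

$$\max(B,\tau)\ge\exp\left(c\,\delta^{4/3}n^{1/6}\right).$$

*Proof*
Apply Lemma 5 with $\eta=\delta^2/4$. Conditionally on $O$, apply Lemma 3 with $G_0=O$. Both conclusions hold with the stated probability. Part (i) follows from $\|G-O\|\le3\delta$. Also $\|G^{-1}\|\le2$, so Lemma 4 applies.

Follow the real pairs of Lemma 1 for $0\le r\le r_0$. The function $\alpha$ is continuous along this curve, and it vanishes at $r=0$. At $r_0$ we have

$$OK=(I+Y)^{-1},\qquad Y=(N^{-1}D-\mathrm i\eta I)O,$$

and $\|Y\|<1$ by Lemma 1(ii). Every eigenvalue of $OK$ then has real part greater than $1/2$. Hence $\operatorname{Re}\alpha=1/2$ at some $r\in(0,r_0)$.

At that point, $\alpha^2-\alpha=-1/4-(\operatorname{Im}\alpha)^2$. Lemma 5 gives $\operatorname{Re}(\gamma^2)\le-1/16$, so $|\operatorname{Im}\gamma|\ge1/4$. Since $X$ is real symmetric, this says that

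$$\sum_j\frac1{\sigma_j^2+\eta^2}\ge\frac n{4\eta}=\frac n{\delta^2}.$$

With $\theta\in[\delta^2,2\delta^2]$ from Lemma 4, equation (5) gives $f(\eta^2/\theta)\ge n$. Therefore

$$v(r)\ge\eta^2/\theta\ge\delta^2/32,$$

and Lemma 4 gives (3). In particular, $\log(nB\tau)\ge c\,\delta^{4/3}n^{1/6}$. The right side is at least $cn^{1/12}$, so the term $\log n$ can be absorbed. □

Inequality (3) is a trade-off. If the overshoot is at most $n^p$ for a fixed $p$, then for $n$ large in terms of $p$ the settling time is at least

$$\exp\left(c_p\,\delta^2n^{1/4}/\sqrt{\log n}\right).$$

If instead the settling time is polynomial in $n$, then some disturbance is amplified by at least $\exp(c\,\delta^{4/3}n^{1/6})$. This applies, for example, to any design that makes $A$ nilpotent using polynomially many storage variables.

*Remark*
The bound also applies to noise amplification. If independent unit white noises are added to the status updates, the steady-state mean square error is $\mathcal V=\sum_k\|E[k]\|_F^2$. When $\mathcal V$ is finite, we have $B\le\sqrt{\mathcal V}$, and Cauchy–Schwarz gives $\|S(r)\|^2\le(1-r)\mathcal V$. So Lemma 1(ii) holds at $r_0=1-1/(25\mathcal V)$. The proofs use $\tau$ only through $r_0$. They therefore give $\mathcal V\ge\exp(c\,\delta^{4/3}n^{1/6})$ on the event of Theorem 2.

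### 2.4. Designs with one storage variable

Both of our designs store only the previous statistic, $z_i[k+1]=y_i[k]$, and take $s_i=-q_i-r_i$. The iteration then reads

$$\mathbf x[k+1]=\mathbf x[k]+Q(G\mathbf x[k]-\mathbf b)+R(G\mathbf x[k-1]-\mathbf b), \tag{10}$$

with $\mathbf z[0]$ in place of $G\mathbf x[-1]$. Here $E[k+1]=(I+QG)E[k]+RGE[k-1]$, with $E[0]=I$ and $E[-1]=0$. The error at time $k$ is

$$E[k](\mathbf x[0]-G^{-1}\mathbf b)+E[k-1]R(\mathbf z[0]-\mathbf b).$$

So (10) solves (1) as soon as $E[k]\to0$.

We first show that Theorem 2 has no analogue at $\kappa=1$. The choice of signs below is due to O'Dorney [20]. The scalar recurrence is adapted to a circular arc, in the spirit of [21].

**Theorem 3**
If $\kappa(G)\le1+cn^{-3}$, then (10) can be designed so that $\|E[k]\|\le2n\,e^{-k/(8n^2)}$. In particular, $B\le2n$ and $\tau\le Cn^2\log(2n)$.

*Proof*
First let $G$ be orthogonal. The average of $\det(I+\Sigma G)$ over diagonal sign matrices $\Sigma$ is 1. Choose $\Sigma$ to maximize the modulus of this determinant, and put $U=\Sigma G$. The matrix $Y=(I-U)(I+U)^{-1}$ is skew-symmetric.

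Let $\Pi$ be the projection onto coordinates $i\ne j$. Flipping these two signs multiplies the determinant by $\det(I-\Pi+\Pi Y)=Y_{ij}^2$. Hence $|Y_{ij}|\le1$ and $\|Y\|\le n-1$. Each eigenvalue $\lambda=e^{\mathrm i\varphi}$ of $U$ therefore satisfies $|\tan(\varphi/2)|\le n-1$, and so $\sin^2(\varphi/2)\le1-n^{-2}$.

Take $\rho^2=1-1/(2n^2)$, $Q=-\Sigma$ and $R=\rho^2\Sigma$. Since $U$ is normal, the recurrence splits orthogonally into the scalar recurrences

$$e_{k+1}=(1-\lambda)e_k+\rho^2\lambda e_{k-1},\qquad e_0=1,\quad e_{-1}=0.$$

The characteristic roots are $-\mathrm i\rho e^{\mathrm i\varphi/2}e^{\pm\mathrm i\psi}$, where $\rho\cos\psi=\sin(\varphi/2)$. Here $\psi$ is real and $\sin^2\psi\ge1/(2n^2)$. With $\mu=e^{-1/(8n^2)}$, we obtain

$$|e_k|=\rho^k\left|\frac{\sin((k+1)\psi)}{\sin\psi}\right|\le\sqrt2\,n\mu^{2k}. \tag{11}$$

For general $G$, rescale so that $\|G\|=1$. Use the weights designed for its orthogonal polar factor, whose response we call $E_0$. Then $\Sigma G=U+\Delta$ with $\|\Delta\|\le cn^{-3}$, and

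$$E[k]=E_0[k]-\sum_{j=0}^{k-1}E_0[k-1-j]\,\Delta\,(E[j]-\rho^2E[j-1]).$$

If $\|E[j]\|\le2n\mu^j$ for $j<k$, the sum has norm at most $4\sqrt2\,n^2\|\Delta\|\mu^{k-2}/(1-\mu)$. This is at most $n\mu^k/2$ when $c$ is small. Together with (11), this closes the induction. □

Next we bound the cost for arbitrary $G$. As in [3], we shift the matrix to make its nested minors nonzero, and then separate time scales as in [2]. The argument also shows that the recursive storage update of [3] is not needed for solvability.

**Theorem 4**
For every nonsingular $G$, the iteration (10) can be designed to solve (1) with $B,\tau\le(2n\kappa)^{Cn^2}$, where $\kappa=\kappa(G)$.

*Proof*
Rescale so that $\|G\|=1$. Put $H=G^{-1}$ and $P=(8n^2\kappa)^n$. Let $p_J(u)$ be the principal minor of $H+uI$ with the indices in $J$ deleted. It is a monic polynomial in $u$. We have $|p_J(u)|\le P$ for $|u|\le1$, and hence $|p_J'(u)|\le2P$ for $|u|\le1/2$.

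Let $J_k=\{1,\dots,k\}$. The polynomials $p_{J_0},\dots,p_{J_n}$ have at most $n^2$ roots in total. Choose $a\in[0,1/4]$ at distance at least $1/(8n^2)$ from all of them. Then $p_k:=p_{J_k}(a)$ satisfies $|p_k|\ge1/P$. Set

$$\eta=P^{-9},\quad\epsilon_k=\eta^kp_{k-1}/p_k,\quad\Theta=\operatorname{diag}(\epsilon_k),\quad Q=-aI-\Theta,\quad R=aI.$$

With $w=s-1$, the transform of the response is

$$\hat E(s)=\sum_kE[k]s^{-k-1}=HY^{-1},\qquad Y=w\left(H+\tfrac asI\right)+\Theta.$$

We claim that $Y$ is invertible and $\|HY^{-1}\|\le P^{12n}$ for $|s|\ge\rho:=1-\eta^n/2$.

If $|w|\ge4P^2\eta$, then $\|(a/s)I+\Theta/w\|\le3/4$. A Neumann series gives $\|HY^{-1}\|\le4/|w|\le1/\eta$.

Now let $|w|<4P^2\eta$, so that $|a/s-a|\le2P^2\eta$. Write $\epsilon_J=\prod_{j\in J}\epsilon_j$ and $\beta_k=\eta^{k(k+1)/2}$. Then

$$\frac{\det Y}{p_0}=\sum_Jw^{n-|J|}\,\frac{\epsilon_J\,p_J(a/s)}{p_0}.$$

For $J=J_k$, the fraction differs from $\beta_k$ by at most $4P^4\eta\beta_k$. Any other $J$ of size $k$ is obtained from $J_k$ by replacing indices with larger ones, and each replacement multiplies $|\epsilon_J|$ by at most $P^4\eta$. Its fraction therefore has modulus at most $P^6\eta\beta_k$. There are at most $2^n\le P$ such sets.

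The coefficient of $w^{n-k}$ in $\chi(w)=\prod_{j=1}^n(w+\eta^j)$ lies between $\beta_k$ and $(1+P\eta)\beta_k$. Consequently,

$$|\det Y/p_0-\chi(w)|\le3P^7\eta\,\chi(|w|).$$

Since $|s|\ge\rho$, we have $|w+\eta^j|\ge\eta^j/2$, and so $|w|+\eta^j\le5|w+\eta^j|$. Thus $\chi(|w|)\le P|\chi(w)|$. As $3P^8\eta\le1/2$, it follows that

$$|\det Y|\ge\chi(|w|)/(2P^2).$$

Row $j$ of $Y$ has norm at most $P^2(|w|+\eta^j)$. By Cramer's rule and Hadamard's inequality, the entries of $Y^{-1}$ have modulus at most $2P^{2n}\eta^{-n}=2P^{11n}$. This proves the claim.

Cauchy's estimate on $|s|=\rho$ now gives $\|E[k]\|\le P^{12n}(1-P^{-9n}/2)^k$, and the theorem follows. □

To summarize, let $W(n,\kappa)$ be the supremum, over $n\times n$ matrices of condition number at most $\kappa$, of the infimum of $\max(B,\tau)$ over iterations (2) that solve (1). Theorems 2–4 give the following bounds for large $n$. In the last row, $n$ is large in terms of $\kappa$.

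| Condition number | Best achievable worst-case performance |
|---|---|
| $\kappa\le1+cn^{-3}$ | $W\le Cn^2\log n$ |
| $\kappa\ge1+9n^{-1/16}$ | $W\ge\exp(cn^{1/12})$ |
| fixed $\kappa>1$ | $\exp(c_\kappa n^{1/6})\le W\le\exp(C_\kappa n^2\log n)$ |

### 2.5. Example 1: a directed ring

Let $G$ be the cyclic permutation matrix of order 15. No memoryless iteration converges, because $I+QG$ has trace 15 for every diagonal $Q$. In Theorem 3 we may take $\Sigma=I$, which gives

$$\mathbf x[k+1]=\mathbf x[k]-(G\mathbf x[k]-\mathbf b)+\tfrac{449}{450}(G\mathbf x[k-1]-\mathbf b).$$

The largest value of $|\sin(\varphi/2)|$ over the spectrum is $\cos(\pi/30)$. The formula in (11) then gives $\|E[k]\|\le11\,(0.9989)^k$.

### 2.6. Example 2: alternating step sizes

Let $G$ satisfy the conclusions of Theorem 2, and consider the memoryless iteration

$$x_i[k+1]=x_i[k]+(-1)^k(y_i[k]-b_i).$$

It uses the same local information as (2), but it is not stationary. One step multiplies the error by $I\pm G$, which has norm at most $2.3$. Two consecutive steps multiply it by $I-G^2$, which has norm at most $0.7$. The overshoot is therefore at most $2.3$, and the settling time is less than 20.

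Time-varying decentralized feedback is known to remove certain fixed modes [22]. Here there are no fixed modes, and stationary designs do converge. Nevertheless, period two reduces their superpolynomial cost to a constant.

## 3. CONCLUSIONS AND FUTURE WORK

We have studied the transient cost of stationary linear distributed iterations with memory. Two conclusions follow.

- One storage variable makes every nonsingular system solvable, but no amount of storage gives settling time and overshoot polynomial in $n$ and $\kappa$. The failure occurs for typical Gaussian matrices, and for some matrices with condition number tending to 1.
- The obstruction depends on both the matrix and the architecture. It disappears for orthogonal matrices. For the matrices of Theorem 2, it also disappears when the step size may alternate in sign.

Several questions remain.

- Our lower bounds are asymptotic, and we have not optimized their constants. For fixed $\kappa>1$, the growth of $\log W$ is located only between $n^{1/6}$ and $n^2\log n$.
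- Our hard matrices are dense and are not exactly symmetric. We do not know whether the lower bound holds on networks of bounded degree, or for symmetric indefinite matrices.
- It would be useful to know which periods allow polynomial performance for all well-conditioned matrices.
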